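# Deciding Game-Theoretic Security of Protocol Trees Without Enumerating Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rain, Avarikioti, Kovács and Maffei call the honest run of a protocol secure if it is weak immune, practical and collusion resilient. The last property asks for one strategy that deters exponentially many coalitions. We ask whether a verifier has to go through these coalitions, and show that it does not.

Consider a finite perfect-information game tree with $n$ players, $m$ nodes, pure strategies, no chance moves and explicitly given utilities. A greedy algorithm decides collusion resilience of a history with $O(nm)$ operations, which is linear in the input size. It returns either a resilient strategy or an attack by an adversary who recruits players during the run. Security as a whole takes $O(nm\log m)$ operations, and the existence of a pure strong Nash equilibrium takes $O(nm^2)$.

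Three nearby problems are hard when the number of players is unbounded. Checking each coalition against a strategy of its own is coNP-complete, and accepts insecure histories already with three players. Asking for one strategy with all three properties is NP-complete, even if the history is known to be secure. Deciding security for all values of a single affine parameter is coNP-complete.

## I. Introduction

Off-chain protocols are run by many parties, several of which may be controlled by the same person. The Wormhole attack on the Lightning Network [6] is an example: two intermediaries cooperate to take the fee of a third. An analysis of incentives therefore has to cover groups.

Rain et al. [1] model a protocol as an Extensive Form Game (EFG) and its intended run as a terminal history. This history is *secure* if it extends to a weak immune strategy, to a practical strategy, and to a collusion resilient strategy. Collusion resilience means that no proper subgroup of the players can increase the sum of its utilities. The three strategies may differ.

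This definition appears expensive to check. Behavior off the honest history is left open, so a verifier has to search for it. The behavior found must deter all $2^n-2$ nonempty proper coalitions at once, and a reaction that deters one coalition may reward another. This suggests an NP-hard problem, and leads to our question:

*Does deciding the security of a history require work exponential in the number of players?*

For explicitly given game trees it does not. Collusion resilience can be decided in time proportional to reading the game. Moreover, this depends on the exact order of quantifiers chosen in [1]. Both the natural weakening and the natural strengthening of the definition are intractable unless P = NP.

### A. Related Work

*a) Automated game-theoretic security.* CheckMate [2], [3] verifies the properties of [1] for symbolic utilities. It introduces a Boolean variable for every action and leaves the search for a strategy to an SMT solver. Bocevska et al. [4] scale this approach by compositional reasoning. As we understand their method, it treats collusion resilience one player group at a time. Section V-A shows that such a decomposition is unsound if each group may be answered by a different strategy. We have not examined the implementation of [4] and make no claim about its benchmark results. We know of no earlier algorithm for collusion resilience whose running time is polynomial in the number of players.

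*b) Equilibria against coalitions.* The closest technique is due to Brenguier [5]. He reduces robust equilibria in graph games to a two-player *deviator game*, whose states record who has deviated, and proves the pure robustness problem PSPACE-complete. We take the notion of deviators from this work. On a tree, the state space of that construction has size $m2^n$. Our algorithm visits only one increasing chain of deviator sets per node.

Strong equilibria go back to Aumann [7]. Their existence is NP-hard to decide for pure strategies in graphical games [9] and for mixed strategies in bimatrix games [10]. The contrast between one reaction for all coalitions and one reaction per coalition parallels the classical contrast between strong equilibria and the core [8].

*c) Other ingredients.* Computing all subgame perfect outcomes bottom-up is standard; see Littman et al. [11] for two players. Our bookkeeping follows the style of linear-time Horn satisfiability [12]. The distinction between static and adaptive corruption comes from secure computation [13].

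### B. Our Contributions

All results concern finite perfect-information trees with pure strategies and no chance moves. Running times count additions, subtractions and comparisons of utilities as single operations.

- We express weak immunity, collusion resilience, strong resilience and strong Nash equilibrium as monotone conditions on leaves (Section III).
- We give a greedy algorithm for all such conditions. For explicit utilities, it decides each of the four properties, or any conjunction of them, in $O(nm)$ operations. Security of a history takes $O(nm\log m)$ operations (Section IV).
- We prove that checking coalitions separately is strictly weaker for $n\ge3$, and coNP-complete for unbounded $n$ (Section V-A).
- We prove that, for unbounded $n$, deciding whether a secure history extends to a single secure strategy is NP-complete (Section V-B).
- We prove that, for unbounded $n$, security of a history is P-complete for rational utilities, and coNP-complete if it must hold for all values of one affine parameter (Section V-C).

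Proofs omitted from the main text are in the appendix.

## II. Background and Preliminaries

### A. Game-Theoretic Definitions

**Definition II.1 (Extensive Form Game).** An EFG $\Gamma$ consists of a set $N$ of $n\geq2$ players and a finite rooted tree with $m$ nodes. Each internal node $v$ has an owner $P(v)\in N$ and a set of children $\mathrm{ch}(v)$. Each leaf $z$ has a utility $u_p(z)$ for every $p\in N$. A *(joint) strategy* $\sigma$ selects a child $\sigma(v)$ of every internal node. Its *outcome* is the leaf reached by following $\sigma$ from the root. It *extends* the leaf $\beta$ if its outcome is $\beta$.

We identify nodes with histories, so the prefixes of a node are the node itself and its ancestors. Throughout, $\beta$ is the honest terminal history. The *gains* of a player and of a group at a leaf $z$ are
$$g_z(p)=u_p(z)-u_p(\beta),\qquad g_z(S)=\sum_{p\in S}g_z(p).$$
A group $S$ *can reach* $z$ from $\sigma$ if $z$ is the outcome of a strategy that agrees with $\sigma$ at all nodes not owned by members of $S$.

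Utilities may lie in any totally ordered abelian group, which allows infinitesimals as in [1]. Nodes with one child can be contracted, after which more than half of the nodes are leaves. The input then has $\Theta(nm)$ entries. In statements about complexity classes, utilities are rationals written in binary and $n$ is part of the input.

### B. Security Properties

The following definitions are those of [1].

**Definition II.2 (Properties of Strategies).** A strategy $\sigma$ extending $\beta$ is

- *weak immune* (WI) if $u_p(z)\ge0$ whenever $N\setminus\{p\}$ can reach $z$;
- *collusion resilient* (CR) if $g_z(S)\le0$ whenever $S\subsetneq N$ can reach $z$;
- *strongly resilient* (SR) if $g_z(p)\le0$ for all $p\in S$ whenever $S\subsetneq N$ can reach $z$;
- a *strong Nash equilibrium* (sNE) if $g_z(p)\le0$ for some $p\in S$ whenever a nonempty $S\subseteq N$ can reach $z$;
- *practical* if it is a subgame perfect equilibrium.

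We use the one-deviation property [14]: $\sigma$ is practical if and only if, at every internal node $v$, the child $\sigma(v)$ maximizes the utility of $P(v)$ when play continues according to $\sigma$.

**Definition II.3 (Secure History, Secure Strategy).** The history $\beta$ has one of these properties if some strategy extending it does. The *history* is secure if it is WI, practical and CR, possibly through three different strategies. A *strategy* is secure if it has all three properties.

**Example II.1.** In the game $\Gamma_1$, player $A$ either ends the protocol honestly or raises a dispute, which a judge $J$ resolves. Player $B$ never moves. Utilities are listed in the order $(A,B,J)$.

```
A ── honest ──> β = (1,1,1)
│
└── dispute ──> J ── left ───> (2,0,0)
                │
                └── right ───> (1,2,0)
```

The history $\beta$ is weak immune because no utility is negative. It is practical, as witnessed by $J$ choosing right. It is not CR: if $J$ chooses left then $\{A\}$ gains 1, and if $J$ chooses right then $\{A,B\}$ gains 1.

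## III. Security as a Condition on Leaves

### A. Deviators

**Definition III.1 (Deviators, after [5]).** For a strategy $\sigma$ and a leaf $z$, let
$$D_\sigma(z)=\{P(v): v\text{ is a proper prefix of }z\text{ and }\sigma(v)\text{ is not a prefix of }z\}.$$

A strategy has outcome $z$ exactly if it follows the path to $z$ at every proper prefix of $z$. Hence
$$S\text{ can reach }z\text{ from }\sigma\iff D_\sigma(z)\subseteq S.\tag{1}$$
A large set of deviators is thus good for security, since fewer groups can reach the leaf. The next lemma removes the quantifier over groups.

**Lemma III.1 (Leaf Conditions).** *Let $\sigma$ extend $\beta$. For a leaf $z$, write $D=D_\sigma(z)$, $g=g_z$ and $W=\{p:g(p)>0\}$. Then $\sigma$ has a property below if and only if every leaf satisfies the corresponding condition.*

| Property | Condition at $z$ |
|---|---|
| WI | $D\supseteq\{p:u_p(z)<0\}$ |
| CR, at leaves with $g(N)\le0$ | $\sum_{p\in D}\max(-g(p),0)\ge g(W)$ |
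| CR, at leaves with $g(N)>0$ | $D\supseteq\{p:g(p)<g(N)\}$ |
| SR | $D\supseteq N\setminus\{q\}$ for all $q\in W$ |
| sNE | $W=\emptyset$ or $D\not\subseteq W$ |

*Proof.* We use (1) throughout. The group $N\setminus\{p\}$ can reach $z$ exactly if $p\notin D$, which gives WI. The leaf violates SR exactly if $D\cup\{q\}\ne N$ for some $q\in W$. It violates sNE exactly if some nonempty $S$ satisfies $D\subseteq S\subseteq W$.

The leaf violates CR exactly if $g(S)>0$ for some $S$ with $D\subseteq S\subsetneq N$. Suppose $g(N)\le0$. Then admitting $S=N$ changes nothing. The maximum of $g(S)$ over $S\supseteq D$ is attained at $D\cup W$ and equals $g(W)-\sum_{p\in D}\max(-g(p),0)$.

Suppose $g(N)>0$. If some $p\notin D$ has $g(p)<g(N)$, then $N\setminus\{p\}$ is a violating group. Otherwise every admissible $S$ omits at least one player, and every omitted player has $g(p)\ge g(N)>0$. Hence $g(S)\le0$. ∎

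When $g(N)\le 0$, the CR condition says that the losses of the players who must deviate cover the gains of all winners.

### B. Specifications and Attacks

Every condition in Lemma III.1 is preserved when $D$ grows. The correctness of our algorithm uses only this fact.

**Definition III.2 (Monotone Specification).** A *monotone specification* $(R,F)$ assigns

- to each internal node $v$ a nonempty set $R(v)\subseteq\mathrm{ch}(v)$ of allowed children;
- to each leaf $z$ a family $F_z$ of subsets of $N$ that is closed under supersets.

A *solution* is a strategy with $\sigma(v)\in R(v)$ for all $v$ and $D_\sigma(z)\in F_z$ for all $z$.

Let $R_\beta$ allow only the child leading to $\beta$ at proper prefixes of $\beta$, and all children elsewhere. A strategy obeys $R_\beta$ exactly if it extends $\beta$.

**Definition III.3 (Adaptive Attack).** An *adaptive attack* on $(R,F)$ is a subtree $Z$ containing the root, in which every internal node $v$ of $\Gamma$ that belongs to $Z$ is labeled as one of the following:

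- *waiting*, and then its children in $Z$ are exactly $R(v)$;
- *recruiting*, and then it has exactly one child in $Z$, which need not be allowed.

For a leaf $z$ of $Z$, let $K(z)$ be the set of owners of recruiting nodes on the path to $z$. We require $K(z)\notin F_z$ for every such leaf.

At each node the adversary either watches the move or recruits the mover and dictates it. For CR, the requirement says that however the run ends, the recruited players belong to a proper subgroup that has gained.

**Lemma III.2 (Soundness of Attacks).** *If $(R,F)$ has an adaptive attack, it has no solution.*

*Proof.* Let $\tau$ obey $R$. Starting at the root, follow $\tau$ at waiting nodes and the unique child in $Z$ at recruiting nodes. The path stays in $Z$ and ends in a leaf $z$ with $D_\tau(z)\subseteq K(z)$. Since $K(z)\notin F_z$ and $F_z$ is closed under supersets, $D_\tau(z)\notin F_z$. ∎

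**Example III.1.** In $\Gamma_1$, the adversary recruits $A$, raises the dispute and waits for $J$. Both leaves have $K(z)=\{A\}$. The profiting group is $\{A\}$ on the left and $\{A,B\}$ on the right.

## IV. Deciding Security of Histories

### A. The Greedy Algorithm

Choosing a child at $v$ makes $P(v)$ a deviator in every other child's subtree, which helps those subtrees. We therefore postpone the choice until some allowed child needs no further help.

The algorithm maintains a partial strategy $\sigma$, initially empty. A node is *committed* if $\sigma$ is defined there. The *charge* of a node $w$ is
$$C(w)=\{P(v): v\text{ is a committed proper prefix of }w\text{ and }\sigma(v)\text{ is not a prefix of }w\}.$$
A node is *safe* if $C(z)\in F_z$ for every leaf $z$ in its subtree. The algorithm applies the following rule, in any order, for as long as possible.

> **Commit rule.** If $v$ is uncommitted and some $w\in R(v)$ is safe, set $\sigma(v):=w$.

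**Example IV.1.** Modify $\Gamma_1$ so that after a dispute, $B$ either settles, with utilities $(0,0,1)$, or calls the judge. Consider the specification for CR.

The honest leaf and the settlement leaf have no winners, so they are safe, and $A$ and $B$ commit to them. This charges $B$ at both of the judge's leaves. The left leaf becomes safe, since $B$'s loss covers $A$'s gain. So $J$ commits to left and is charged at the right leaf, where $J$'s loss covers $B$'s gain. All leaves are now safe, and $\beta$ is CR in the modified game.

**Theorem IV.1 (Strategy or Attack).** *Every monotone specification has either a solution or an adaptive attack, and not both. The greedy algorithm finds one of them in $O(nm)$ time plus at most $n+1$ membership tests for each $F_z$. The sets tested at a leaf start from $\emptyset$ and grow by one player at a time.*

*Proof.* Lemma III.2 shows that the two cannot coexist. Commitments are never undone, so charges only grow and safe nodes stay safe. In particular, $\sigma(v)$ is safe for every committed $v$. Consider the state in which the rule no longer applies.

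*The root is safe.* Then all nodes are safe. Since every $R(v)$ is nonempty, all internal nodes are committed. Thus $\sigma$ is a strategy obeying $R$, and $D_\sigma(z)=C(z)\in F_z$ for every leaf.

*The root is unsafe.* We grow a subtree $Z$ of unsafe nodes from the root. Let $v\in Z$ be internal.

- If $v$ is uncommitted, all children in $R(v)$ are unsafe, because the rule does not apply. Label $v$ waiting and add these children.
- If $v$ is committed, it has an unsafe child $w$, because $v$ is unsafe. We have $w\neq\sigma(v)$, because $\sigma(v)$ is safe. Label $v$ recruiting and add $w$.

Let $z$ be a leaf of $Z$. Its committed proper prefixes are exactly the recruiting nodes on its path, and the path departs from $\sigma$ at each of them. Hence $K(z)=C(z)$. As $z$ is unsafe, $K(z)\notin F_z$. So $Z$ is an adaptive attack.

*Running time.* Store each $C(w)$ as a bit vector. For each internal node keep a counter, initially its number of children. Whenever a node is marked, put it on a worklist. Start by marking the leaves with $\emptyset\in F_z$. When a node $w$ with parent $v$ is removed from the list, do the following.

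1. If $v$ is uncommitted and $w\in R(v)$, set $\sigma(v):=w$ and call $\mathrm{Charge}(w',P(v))$ for every other child $w'$ of $v$.
2. Decrease the counter of $v$, and mark $v$ if it reaches zero.

The procedure $\mathrm{Charge}(w,p)$ returns at once if $p\in C(w)$. This is correct because $p$ is then in the charge of every descendant of $w$ as well. Otherwise it inserts $p$ into $C(w)$ and calls itself on the children of $w$. If $w$ is an unmarked leaf, it tests whether $C(w)\in F_w$ and marks $w$ if so.

Only safe nodes are marked. When the list is empty, induction from the leaves shows that every safe node has been marked and processed, so the rule no longer applies.

Each node enters the list at most once and is committed at most once. Hence step 1 issues at most $m$ calls in total. Each pair $(w,p)$ causes at most one insertion, which costs $O(1+|\mathrm{ch}(w)|)$ including the calls it issues. The total is $O(nm)$. A leaf is tested initially and then at most once per insertion. Extracting $Z$ takes $O(m)$ time. ∎

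The alternative between solutions and attacks could also be derived from determinacy of a deviator game in the sense of [5]. What Theorem IV.1 adds is that on a tree, this game can be solved without backtracking.

### B. Consequences for Security

**Theorem IV.2 (Collusion Resilience in Linear Time).** *Given an EFG with explicit utilities and a terminal history $\beta$, one can decide in $O(nm)$ operations whether $\beta$ is CR, and output a CR strategy or an adaptive attack. The same bound holds for deciding whether a single extension of $\beta$ has any prescribed set of the properties WI, CR, SR and sNE.*

*Proof.* Apply Theorem IV.1 with $R_\beta$ and with $F_z$ given by the conjunction of the relevant conditions of Lemma III.1.

Each condition has the form $\sum_{p\in D}w_p\ge\theta$ with all $w_p\geq0$. Indeed, $D\supseteq X$ means $|D\cap X|\ge|X|$, and $D\not\subseteq W$ means $|D\setminus W|\ge1$. For SR, the set $X$ is $\emptyset$ if $W=\emptyset$, is $N\setminus W$ if $|W|=1$, and is $N$ otherwise.

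The weights and thresholds take $O(n)$ operations per leaf to compute. Since the tested sets grow by one player at a time, running sums answer each test in $O(1)$ operations. ∎

Practicality is handled by the standard recursion together with a range-minimum structure.

**Lemma IV.3 (Practicality).** *For explicit utilities, all practical terminal histories can be computed in $O(nm\log m)$ operations.*

**Theorem IV.4 (Security of Histories).** *For explicit utilities, security of a terminal history can be decided in $O(nm\log m)$ operations.*

*Proof.* By Definition II.3 the three properties can be checked separately. Use Theorem IV.2 twice and Lemma IV.3 once. ∎

Running Theorem IV.2 with every leaf as $\beta$ gives a result of independent interest.

**Corollary 1.** *Whether an EFG with explicit utilities has a pure strong Nash equilibrium can be decided, and one found if it exists, in $O(nm^2)$ operations.*

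Theorem IV.1 also applies to the question that CheckMate asks within each case of its case analysis [3], namely whether one strategy works for all parameter values of that case.

**Corollary 2.** *Let the utilities depend on parameters ranging over a set $X$. Whether one extension of $\beta$ is CR for all values in $X$ can be decided in $O(nm)$ time plus at most $n+1$ queries per leaf. A query asks whether a given set $D$ satisfies the CR condition of Lemma III.1 at that leaf throughout $X$.*

*Proof.* An intersection of families closed under supersets is closed under supersets, so Theorem IV.1 applies. ∎

Each query involves the utilities of only two leaves, and contains no variables for strategies or coalitions. Its cost depends on how $X$ is described.

## V. Beyond Secure Histories

We now vary the problem in three natural ways.

### A. One Coalition at a Time

**Definition V.1 (Coalition-Wise Resilience).** The history $\beta$ is *coalition-wise resilient* if for every $S\subsetneq N$ there is an extension $\sigma^S$ of $\beta$ from which $S$ cannot reach a leaf $z$ with $g_z(S)>0$.

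Here the coalition is fixed in advance and known to the other players. By Theorem IV.1, CR instead corresponds to an adversary who assembles the coalition during the run.

**Theorem V.1 (Coalition-Wise Resilience).**

1. *CR implies coalition-wise resilience. The converse holds for $n=2$. It fails for every $n\ge3$, even for weak immune and practical histories.*
2. *Deciding coalition-wise resilience is coNP-complete, even for games with two internal nodes.*

*Proof.* (1) A CR strategy can serve as $\sigma^S$ for every $S$. For $N=\{A,B\}$, combine $B$'s choices from $\sigma^{\{A\}}$ with $A$'s choices from $\sigma^{\{B\}}$. The result extends $\beta$ and is CR.

For $n=3$, take $\Gamma_1$, where $\beta$ is weak immune and practical but not CR. Groups without $A$ cannot leave $\beta$. The group $\{A\}$ is deterred by right, and $\{A,B\}$ by left. Neither $\{A,J\}$ nor $\{A,B,J\}$ gains at any leaf. So $\beta$ is coalition-wise resilient. For larger $n$, add players who never move and always receive 0.

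(2) For a given $S$, the existence of $\sigma^S$ is decided by Theorem IV.1 with $R_\beta$ and $F_z=\{D: D\not\subseteq S\text{ or }g_z(S)\le0\}$. Hence the problem is in coNP.

For hardness, let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_k$. Here and below, each clause is a set of one to three literals. The players are $A$, $J$ and the $2k$ literals. At the root, $A$ chooses between $\beta$ and a node of $J$, whose children are the following leaves. Unspecified utilities, including all those at $\beta$, are 0.

- For each $i$, a leaf where $A$ gets $2$, both $x_i$ and $\bar x_i$ get $-1$, and $J$ gets $-3$.
- For each clause, a leaf where its literals get $1$ and $J$ gets $-3$.

Groups without $A$ cannot leave $\beta$, and groups with $J$ never gain. For any other group $S$, no $\sigma^S$ exists exactly if $S$ gains at every child of $J$'s node. This means that $S$ contains no complementary pair of literals and meets every clause. Such a group exists exactly if $\varphi$ is satisfiable. ∎

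### B. One Strategy for All Properties

Rain et al. allow three different strategies because they consider a common one too restrictive. The difference already shows in their main example.

**Example V.1.** Consider the closing game without updates [1, Section V-A], in the notation of that paper, with balances $a,b\ge f$. Both honest histories are secure [1, Theorem V.4]. However, the game has no secure strategy.

Every practical strategy answers a dishonest unilateral close by revocation, since $a-f+\alpha>-d_A+\alpha$ and $b-f+\alpha>-d_B+\alpha$. Suppose $A$ proposes an unfair split. If $B$ ignores it, $A$ closes honestly, as this gives her $\alpha-\epsilon$ instead of $-a$. Then $B$ gets $\alpha$. His alternatives give $-c+\alpha$ for signing, $\alpha-\epsilon$ for closing honestly, and $-b$ for closing dishonestly.

So every practical strategy has $B$ ignore the proposal. But if $A$ then does nothing, $B$ gets $-b<0$, which violates weak immunity.

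There is also a computational reason for the definition of [1]. By Theorem IV.2, a common strategy for WI and CR can be found in linear time. Both other pairs are hard.

**Theorem V.2 (Hardness of Secure Strategies).** *It is NP-complete to decide whether $\beta$ has an extension that is*

1. *practical and CR;*
2. *practical and weak immune;*
3. *secure.*

*In each case, hardness holds for games with utilities in $\{-1,0,1\}$ in which the history $\beta$ is secure.*

The hardness needs both many players and ties between utilities.

**Theorem V.3 (Tractable Cases).** *For rational utilities, the three problems of Theorem V.2 can be decided*

1. *in time $2^n\,\mathrm{poly}(L)$, where $L$ is the input length;*
2. *in $O(nm)$ operations, if in each subgame all subgame perfect equilibria give the same utility vector.*

*Under the Exponential Time Hypothesis, none of them can be decided on all games in time $2^{o(n)}\,\mathrm{poly}(L)$.*

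### C. Utilities with a Parameter

The cascade of commitments in Example IV.1 can carry out arbitrary computations. A *monotone threshold circuit* is a sequence of gates $q_1,\dots,q_r$ with weights $w_{ij}\ge0$ for $j<i$ and thresholds $\theta_i$. Gate $q_i$ *fires* if
$$\sum_{j<i,\ q_j\text{ fires}}w_{ij}\ge\theta_i.$$

**Lemma V.4 (Circuits as Games).** *Given such a circuit and a number $M\ge\max(0,\theta_1,\dots,\theta_r)$, one can construct an EFG with $O(r)$ nodes and players in which $\beta$ is practical, and is CR if and only if $q_r$ fires. The tree depends only on $r$. Each utility is one of $0,\pm1,-M,-w_{ij},\theta_i$, in positions that depend only on $r$.*

**Theorem V.5 (Explicit and Parametric Utilities).**

1. *For explicit rational utilities, deciding whether $\beta$ is CR, and deciding whether it is secure, are P-complete under logspace reductions.*
2. *Let the utilities be affine functions of one parameter $\lambda$, with rational coefficients. Deciding whether $\beta$ is CR for every $\lambda\in[0,1]$ is coNP-complete, and so is deciding whether it is secure for every $\lambda\in[0,1]$. Here the witnessing strategies may depend on $\lambda$.*

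## VI. Conclusions

For explicit game trees, the security notion of [1] can be decided in nearly linear time for any number of players. Collusion resilience holds exactly when no adaptively recruiting adversary succeeds, and one greedy procedure finds either the defense or the attack. Allowing a strategy per coalition, demanding one strategy for all properties, or quantifying over a parameter each makes the problem hard.

Our bounds are stated in terms of the game tree, which may be much larger than the protocol description. It remains open which succinct protocol descriptions admit comparable algorithms. We have not implemented the procedure, and its effect on symbolic verification through Corollary 2 remains to be measured.

## Appendix

### A. Computing the Practical Histories

*Proof of Lemma IV.3.* Let $\mathcal O(v)$ be the set of outcomes of subgame perfect equilibria of the subgame at $v$. For a leaf, $\mathcal O(z)=\{z\}$. For an internal node with owner $p$, put
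$$t_v=\max_{w\in\mathrm{ch}(v)}\ \min_{z\in\mathcal O(w)}u_p(z).$$
Then $\mathcal O(v)$ consists of those $z\in\bigcup_{w\in\mathrm{ch}(v)}\mathcal O(w)$ with $u_p(z)\ge t_v$. Necessity follows from the one-deviation property. For sufficiency, let $p$ choose the child above $z$, and use an equilibrium with outcome $z$ there. In every other child, use an equilibrium that is worst for $p$.

Number the leaves from left to right, so that each subtree is an interval. For each player $p$, keep a balanced tree that supports deleting a leaf, and finding a remaining leaf that minimizes $u_p$ in an interval, in $O(\log m)$ operations.

Process the nodes in post-order. When $v$ is reached, the remaining leaves below each child $w$ form $\mathcal O(w)$. Compute $t_v$ with one query per child. Then, while the minimum of $u_p$ below $v$ is less than $t_v$, delete a minimizing leaf from all $n$ structures. There are $O(m)$ queries in total, and each leaf is deleted at most once at cost $O(n\log m)$. The leaves remaining at the end are the practical histories. ∎

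### B. Results on Secure Strategies and Their Proofs

*Proof of Theorem V.2.* A given strategy can be checked in polynomial time by Lemma III.1 and the one-deviation property. So all three problems are in NP. For hardness, let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_k$.

*The common part.* The players are $s$, $c$ and the $2k$ literals. At the root, $s$ chooses between $\beta$ and a path of nodes
$$v(x_1),\ v(\bar x_1),\ \dots,\ v(x_k),\ v(\bar x_k),\ h.$$
At $v(\ell)$, player $\ell$ either *exits* to a leaf $e(\ell)$ or continues along the path. At $h$, player $s$ chooses between a leaf $e_0$ and one subtree per clause.

At the leaves $e(\ell)$ and $e_0$, player $s$ gets 1. In addition, $x_i$ gets 1 at $e(\bar x_i)$. All other utilities at these leaves are 0. Player $s$ also gets 1 at $\beta$, and no utility in the game will exceed 1. For a strategy $\sigma$, let $E$ be the set of literals that exit.

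**(a)** *If $\sigma$ is practical, $E$ contains no complementary pair.* Indeed, if $\bar x_i$ exits, then $x_i$ gets 1 by continuing and 0 by exiting.

**(b)** *Suppose $E$ is the set of true literals of an assignment, and $s$ chooses $\beta$ at the root and $e_0$ at $h$. Then the one-deviation condition holds at all nodes outside the clause subtrees.* Player $s$ gets the maximum utility. From every node of the path, play ends in $e_0$ or some $e(\ell)$, so each $\bar x_i$ is indifferent. If $x_i$ is false, it continues and gets 1. If $x_i$ is true, then $\bar x_i$ continues, and $x_i$ gets 0 either way.

*Part 1.* At $\beta$, all literals get 1 and $c$ gets 0. The subtree of a clause $Q$ is a single leaf $z_Q$, at which the literals of $Q$ get 0 and all other players get 1. Every strategy is weak immune.

The only leaves at which someone gains are the $z_Q$. There $c$ gains 1, each literal of $Q$ loses 1, and all other gains are 0. By Lemma III.1, an extension of $\beta$ is CR exactly if $D_\sigma(z_Q)$ meets $Q$ for every clause $Q$. A literal lies in $D_\sigma(z_Q)$ exactly if it exits. So an extension is CR exactly if $E$ meets every clause.

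By (a) and (b), a practical and CR extension exists exactly if $\varphi$ is satisfiable. The history is secure in any case: letting every literal exit gives CR, and (b) with any assignment gives practicality.

*Part 2.* At $\beta$, everyone gets 1. Then nobody ever gains, and every extension of $\beta$ is CR.

A *gamble for $p$*, where $p\ne s$, is a node of $s$ with two leaves. At the *good* leaf, $s$ and $c$ get 1 and the others get 0. At the *bad* leaf, $p$ gets $-1$ and the others get 0.

The subtree of a clause $Q$ starts at a node of $c$, who chooses between a gamble for $c$ and a chain with one node for each $\ell\in Q$. At its node, $\ell$ either takes a gamble for $\ell$ or passes to the next node. The last pass leads to a leaf where $s$ gets 1 and the others get 0.

Let $\sigma$ be practical and weak immune, and fix a clause $Q$. By practicality, $s$ chooses the good leaf in every gamble. By weak immunity, $c$ is a deviator at the bad leaf of its own gamble. Since $c$ owns only one node on the path to that leaf, $c$ chooses the chain.

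The gamble would give $c$ utility 1, so by practicality the chain does too. Hence some $\ell\in Q$ takes its gamble. By weak immunity, $\ell$ is a deviator at the bad leaf of that gamble. The only other node of $\ell$ on the path is $v(\ell)$, so $\ell\in E$. Thus $E$ meets every clause, and $\varphi$ is satisfiable by (a).

Conversely, take a satisfying assignment and define $\sigma$ outside the clause subtrees as in (b). Inside them, $s$ chooses good leaves, $c$ chooses chains, true literals gamble, and false literals pass. At every node of a clause subtree, the owner is either indifferent or gets 1, so $\sigma$ is practical.

Negative utilities occur only at bad leaves, and there the losing player is a deviator. Player $c$ deviates at the clause root, a false literal in the chain, and a true literal $\ell$ at $v(\ell)$. So $\sigma$ is weak immune.

Again the history is secure in any case. An extension in which nobody chooses a gamble is weak immune. For practicality, combine (b) with any subgame perfect equilibria of the clause subtrees.

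*Part 3.* In the game of Part 1 every strategy is weak immune, so the same reduction applies. ∎

*Proof of Theorem V.3.* Let $F_z$ be given by the WI condition, the CR condition, or both, as required.

(1) Let $\mathcal O(v,D)$ be the set of outcomes of those subgame perfect equilibria $\tau$ of the subgame at $v$ that satisfy $D\cup D_\tau(z)\in F_z$ for all leaves $z$ of that subgame. Here deviators are taken within the subgame. For a leaf, $\mathcal O(z,D)$ is $\{z\}$ if $D\in F_z$, and empty otherwise.

Let $v$ have owner $p$, and let the leaf $z$ lie in the subtree of its child $w$. By the one-deviation property, $z\in\mathcal O(v,D)$ exactly if

- $z\in\mathcal O(w,D)$, and
- every other child $w'$ has some $z'\in\mathcal O(w',D\cup\{p\})$ with $u_p(z')\le u_p(z)$.

This computes all $m2^n$ sets, each in polynomial time. Accept if $\beta\in\mathcal O(\text{root},\emptyset)$.

(2) Compute the equilibrium utility vector of every subgame by backward induction. Let $R(v)$ be the set of children whose vector is best for $P(v)$. By induction from the leaves, a strategy is practical exactly if it obeys $R$. Reject if some $R(v)\cap R_\beta(v)$ is empty. Otherwise use these intersections as the allowed children and proceed as in Theorem IV.2.

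Finally, the Exponential Time Hypothesis [16] implies that 3-SAT with $k$ variables cannot be decided in time $2^{o(k)}$ times a polynomial. The games in the proof of Theorem V.2 have $2k+2$ players and polynomial size, which gives the lower bound. ∎

### C. Circuits and Parameters

*Proof of Lemma V.4.* The players are $s,c,d,q_1,\dots,q_r$. At the root, $s$ chooses between $\beta$ and a path $v_1,\dots,v_r,z^*$ that ends in a leaf $z^*$. At $v_i$, player $q_i$ either exits to a leaf $e_i$ or continues. All utilities are 0 except the following.

- At $e_i$, player $c$ gets $\theta_i$, player $q_i$ gets $-M$, and each $q_j$ with $j<i$ gets $-w_{ij}$.
- At $z^*$, player $c$ gets $1$ and $q_r$ gets $-1$.

Since $s$ is indifferent between all leaves, $\beta$ is practical.

Players $c$ and $d$ never move. Removing $d$ from a group changes neither its gain nor the leaves it can reach, so the restriction to proper subgroups is immaterial. As in the proof of Lemma III.1, CR therefore requires at every leaf that the losses of the deviators cover the gains of the winners.

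Fix an extension of $\beta$, and let $E$ be the set of indices $i$ for which $q_i$ exits. The deviators at $e_i$ are $s$, the players $q_j$ with $j<i$ and $j\in E$, and also $q_i$ if $i\notin E$. If $i\notin E$, the condition at $e_i$ holds by the choice of $M$. If $i\in E$, it is equivalent to
$$\sum_{j<i,\ j\in E}w_{ij}\ge\theta_i,\tag{2}$$
since the left side is nonnegative. The condition at $z^*$ is $r\in E$.

If the strategy is CR, then (2) and induction on $i$ show that $q_i$ fires for every $i\in E$. In particular, $q_r$ fires. Conversely, if $q_r$ fires, take for $E$ the indices of the firing gates. All conditions then hold. ∎

*Proof of Theorem V.5.* Adding a constant to all utilities preserves CR and practicality. A sufficiently large constant makes every strategy weak immune, in part (2) for all $\lambda\in[0,1]$ at once. Hence hardness for CR via Lemma V.4 also gives hardness for security.

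(1) Membership follows from Theorems IV.2 and IV.4, since every utility value they compute is a signed sum of $O(n)$ input numbers. The monotone circuit value problem is P-complete [15]. Its constants, AND gates and OR gates are monotone threshold gates, and the construction of Lemma V.4 uses logarithmic space.

(2) *Membership.* Both properties depend only on the signs of the affine functions $u_p(z)$, $u_p(z)-u_p(z')$ and $g_z(S)$. The root of each nonconstant such function is a rational of polynomial length. If the property fails somewhere in $[0,1]$, it therefore fails at $0$, at $1$, at such a root, or at the midpoint of two of these points. This value is a certificate, which can be checked by part (1).

*Hardness.* Let $\varphi$ be a 3-CNF formula over $x_1,\dots,x_k$. We build a circuit that reads an assignment from the binary digits of $\lambda$. Write $[q]=1$ if $q$ fires and $[q]=0$ otherwise. For $i=1,\dots,k$, introduce gates $b_i$ and $\bar b_i$ with
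$$b_i\text{ fires}\iff\sum_{j<i}2^{-j}[\bar b_j]\ \ge\ 1-2^{-i}-\lambda,$$
$$\bar b_i\text{ fires}\iff\sum_{j<i}2^{-j}[b_j]\ \ge\ \lambda-2^{-i}.$$
These gates represent the literals $x_i$ and $\bar x_i$. For each clause, add an AND gate over the gates representing the negations of its literals. The last gate is the OR of all clause gates. Lemma V.4 with $M=3$ yields a game whose utilities are affine in $\lambda$.

Let $\lambda=\sum_{j\ge1}a_j2^{-j}$ with $a_j\in\{0,1\}$, and put $\pi_i=\sum_{j<i}a_j2^{-j}$. Call $b_i$ *correct* if $a_i=1$, and $\bar b_i$ correct if $a_i=0$. If all correct gates of index below $i$ fire, then
$$\sum_{j<i}2^{-j}[\bar b_j]\ge1-2^{1-i}-\pi_i,\qquad\sum_{j<i}2^{-j}[b_j]\ge\pi_i.\tag{3}$$
So $b_i$ fires if $\lambda\ge\pi_i+2^{-i}$, which holds when $a_i=1$. Likewise, $\bar b_i$ fires if $\lambda\le\pi_i+2^{-i}$, which holds when $a_i=0$. By induction, all correct gates fire. If $\varphi$ is unsatisfiable, the assignment $(a_1,\dots,a_k)$ falsifies a clause. Hence the last gate fires for every $\lambda\in[0,1]$.

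If instead some $(a_1,\dots,a_k)$ satisfies $\varphi$, take $\lambda=\sum_{j\le k}a_j2^{-j}+2^{-k-1}$. Suppose inductively that exactly the correct gates of index below $i\le k$ fire. Then (3) holds with equality, so the two firing conditions above are also necessary. Since $\lambda\ne\pi_i+2^{-i}$, only the correct gate of index $i$ fires. Consequently no clause gate fires, and neither does the last gate.

Thus $\beta$ is CR for all $\lambda\in[0,1]$ if and only if $\varphi$ is unsatisfiable. ∎
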